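# Sharp Tail Conditions for Nonparametric Mixtures with a Common Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the Gaussian convolution assumption of Aragam and Yang can be relaxed when all mixture components share one unknown error distribution. Consider univariate location mixtures with bounded centers, weights at least $\tau$, and a centered error satisfying $\mathbb Ee^{|Z|}\le2$. We show that the separation needed for identifiability is $b=\log((1-\tau)/\tau)$, up to an additive absolute constant. Once the separation $a$ exceeds $b$ by this constant, the minimax rate in Wasserstein loss is $n^{-\min\{1/2,\,1-b/a\}}$, up to a logarithm at $a=2b$.

For mixed regression with Lipschitz curves and a known point of separation, we study small perturbations of the convolutional model that have an exponential moment of order $t$. For two components, and for any number under a condition on common zeros of Laplace transforms, we find a threshold $\kappa$. The weights are not identifiable if $t<\kappa$, and their local minimax exponent is $\min\{1/2,1-\kappa/t\}$ if $t>\kappa$. With three or more components, $\kappa$ can depend on whether the gaps between the centers are rationally related. In the unperturbed model the weights are always estimable at rate $n^{-1/2}$.

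## 1 Introduction

Separation is a standard way to make a nonparametric mixture identifiable. If each subpopulation is concentrated near its own center and the centers are far apart, one expects the data to determine the subpopulations. Aragam and Yang (2023) make this precise for the mixed regression model

$$
\operatorname{Law}(Y\mid X=x)=F*V_x,\qquad V_x=\sum_{k=1}^K\lambda_k\delta_{m_k(x)}. \tag{1}
$$

Here the centered error distribution $F$, the weights $\lambda_k$ and the curves $m_k$ are unknown. They assume that $F=\varphi_\sigma*G$, where $\varphi_\sigma$ is a Gaussian density and $G$ has compact support, and that at one point $x_0$ the curves are more than $2\operatorname{diam}\operatorname{supp}G$ apart. Under further regularity conditions they construct uniformly consistent estimators. Their error bound for the weights is a negative power of $\log n$. They suggest that the convolution assumption can be relaxed (their Section 3.1), and leave uniform results for general errors open (their Remark 6.4).

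We show that the assumption can be relaxed, and that the tail of $F$ sets the limit. Gaussian smoothing is unnecessary, and $F$ need not have a density. However, if $K=2$, the weights are distinct and polynomial tails are allowed, then no amount of separation identifies the model. A change in the weights can be absorbed exactly by adding a geometrically decaying sequence of corrections to $F$. Between this regime and the parametric one lies a continuum of polynomial rates.

**Contributions.**

1. *Mixed regression* (Theorem 4.1). For known $x_0$ and known design density, we prove lower and upper bounds for estimating the weights in small neighborhoods of the convolutional model. The thresholds and limiting exponents agree when $K=2$, when the centers are equally spaced, or when two Laplace transforms have no common zero. In the convolutional model itself the rate is $n^{-1/2}$, even if $\sigma$ is unknown. The separation factor $2$ can be replaced by any factor above $1$, and this is optimal.

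2. *Vanilla mixtures* (Theorem 5.1). For arbitrary centered errors with $\mathbb Ee^{|Z|}\le2$, weights at least $\tau$ and an unknown number of components, the optimal separation is $\log(1/\tau)+O(1)$. For bounded centers and separation $a\ge b+C_0$, with $C_0$ absolute, we determine the minimax rate. The parametric rate needs about twice the separation that identifiability needs when $\tau$ is small.

3. *Uniform consistency for general errors* (Corollary 6.1). Under either set of sufficient conditions, the whole model (1) can be estimated uniformly consistently, provided the weights are uniformly distinct and the curves are rarely close together.

**Overview.** The lower bounds divide a perturbation of the weights by the mixing measure $V$ and add the quotient to $F$. The zeros of the Laplace transform of $V$ determine how fast the quotient decays. The upper bounds use functions $\psi$ satisfying

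$$
\sum_k\lambda_k\psi(y+\theta_k)=0\quad\text{for all }y, \tag{2}
$$

where $\theta_k$ are the atoms of $V$. Such a function has mean zero under $F*V$ for every $F$ that integrates it, so it gives an estimating equation free of $F$. The same zeros determine how fast $\psi$ grows.

Section 2 reviews earlier work and Section 3 defines the models. Sections 4–6 state the results, and Section 7 lists what remains open. The proofs are in the appendices.

**Notation.** We identify densities with measures, and write $\mathcal L\mu(z)=\int e^{zy}\,d\mu(y)$ and $S_s=\{z\in\mathbb C:|\operatorname{Re}z|<s\}$. For $v=(\lambda,\theta)$ with $\theta_1<\dots<\theta_K$, let $V_v=\sum_k\lambda_k\delta_{\theta_k}$, $P_v=\mathcal LV_v$ and $\operatorname{gap}(v)=\min_k(\theta_{k+1}-\theta_k)$. Vectors carry the maximum norm, and $W_1$ is the 1-Wasserstein distance. A quotient is called holomorphic when its singularities are removable. Constants may depend on the fixed parameters of a class unless they are called absolute.

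## 2 Review of previous work

**Separated mixtures.** The closest work is Aragam and Yang (2023), which builds on Aragam et al. (2020). Aragam and Tai (2023) consider two Gaussian convolutions on separated intervals, with unrelated shapes. They show that learning the components to $L^1$ accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples. Our polynomial rates rely on the common error distribution in (1).

**Common error distributions.** Location mixtures of one unknown distribution are usually identified through symmetry (Bordes et al., 2006; Hunter et al., 2007). Butucea and Vandekerkhove (2014) obtain the parametric rate for two symmetric components. We do not assume symmetry. The geometric series in Example 1 is the inversion formula of Bordes et al. (2006, Section 3.1). They use it for estimation, and we use it for lower bounds. Kitamura and Laage (2018) identify mixed regressions from non-parallel curves. Our lower bounds use constant curves, which the assumptions of Aragam and Yang permit.

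**Zeros of Laplace transforms.** Such zeros govern deconvolution with known errors in Belomestny and Goldenshluger (2021). They also enter the identification of multivariate signals under unknown noise in Gassiat et al. (2022). Solutions of (2) are mean-periodic functions in the sense of Schwartz (1947). It is classical that the zeros of an exponential polynomial are sensitive to rational relations among its frequencies (Avellar and Hale, 1980).

## 3 Model assumptions and identifiability

### 3.1 Model assumptions

All error distributions have mean zero.

**Vanilla mixtures.** Fix $0<\tau<1/2$ and $0<a<B$, and put $b=\log((1-\tau)/\tau)$. Let $\mathcal M(\tau,a,B)$ consist of the pairs $(F,V)$ such that:

- (M1) $\int e^{|y|}\,dF(y)\le2$.
- (M2) $V$ is a probability measure on finitely many points of $[-B,B]$, which have weights at least $\tau$ and are at least $a$ apart.

We observe $n$ independent draws from $F*V$. The number of atoms is unknown.

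**Mixed regression.** Fix $K\ge2$, $L\ge1$ and $x_0\in[0,1]$. We observe $n$ independent draws from (1), where $X$ has a known density $p_X$ on $[0,1]$ that is bounded away from zero. The curves are $L$-Lipschitz, bounded by $L$, and labelled by their order at $x_0$. Write $\vartheta=(F,\lambda,m)$ and $v(x)=(\lambda,m(x))$.

A *reference family* $\mathcal C$ is a nonempty compact set of triples $(\sigma,G,v)$, with the weak topology on $G$, each of which satisfies:

- (R1) $\sigma>0$, and $G$ is a centered probability measure on $[-L,L]$.
- (R2) $\lambda_k>0$ and $|\theta_k|<L$ for all $k$.
- (R3) $\operatorname{gap}(v)>\operatorname{diam}\operatorname{supp}G$.

For $t>0$ and $0<\eta\le1$, let $\mathcal U(t,\eta)$ consist of all $\vartheta$ such that, for some $(\sigma,G,v)\in\mathcal C$,

$$
|v(x_0)-v|\le\eta,\qquad\int e^{t|y|}\,d|F-\varphi_\sigma*G|(y)\le\eta .
$$

Take any family satisfying conditions (C1)–(C3) of Aragam and Yang. For large $L$, the closure of its triples $(\sigma,G,v(x_0))$ is a reference family. The original family is then contained in every $\mathcal U(t,\eta)$.

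### 3.2 Identifiability

The basic obstruction appears with two components.

**Example 1.** Let $V=(1-\tau)\delta_0+\tau\delta_a$ and $A=\delta_a-\delta_0$. The signed measure

$$
W=\frac1{1-\tau}\,A*\sum_{j\ge0}(-e^{-b})^j\delta_{ja} \tag{3}
$$

has total mass zero and satisfies $W*V=A$. Hence, for every density $f$,

$$
(f+\varepsilon W*f)*V=f*(V+\varepsilon A).
$$

Let $f$ be a Student density with $\nu>1$ degrees of freedom. Then $f(y-x)\le C(1+|x|)^{\nu+1}f(y)$, so $|W*f|\le C'f$. For small $\varepsilon$, the function $f+\varepsilon W*f$ is therefore a density within a factor $1\pm C'\varepsilon$ of $f$. We can center it by translating $V$. Thus, however large $a$ is, one mixture has two representations with different weights and the same gap. ∎

For convolutional errors the obstruction disappears.

**Proposition 3.1.** *For fixed $K$, the map $(\sigma,G,v)\mapsto\varphi_\sigma*G*V_v$ is injective on triples satisfying (R1)–(R3).*

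**Example 2.** The inequality in (R3) must be strict. Let $U_p=(1-p)\delta_0+p\delta_1$, and let $H$ be a probability measure with support $\{0,\dots,K-2\}$. For distinct $p,q\in(0,1)$,

$$
U_p*(U_q*H)=U_q*(U_p*H).
$$

After the first factors are centered, these are two different $K$-component representations. In both, the gap equals the diameter. ∎

### 3.3 The critical tail exponent

Let $\kappa(v)$ be the supremum of all $s\ge0$ with the following property: there is a nonzero signed measure $A$ on $\{\theta_1,\dots,\theta_K\}$, of total mass zero, such that $\mathcal LA/P_v$ is holomorphic in $S_s$. Thus, if $s>\kappa(v)$, the only signed measures on these points with a holomorphic quotient in $S_s$ are the multiples of $V_v$. Also let

$$
\bar\kappa(v)=\sup\{|\operatorname{Re}z|:P_v(z)=0\}.
$$

**Proposition 3.2.** *Let $K\ge2$, and let $\lambda_{\min}>0$ be the smallest weight.*

*(a) We have $\kappa(v)\le\bar\kappa(v)\le\log((1-\lambda_{\min})/\lambda_{\min})/\operatorname{gap}(v)$.*

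*(b) If some weight exceeds $1/2$, then $\kappa(v)>0$.*

*(c) If the centers are equally spaced with gap $a$, then $\kappa(v)=\bar\kappa(v)=a^{-1}\max_\zeta\big|\log|\zeta|\big|$, where $\zeta$ ranges over the roots of $\sum_k\lambda_k\zeta^{k-1}$. For $K=2$ this is $|\log(\lambda_1/\lambda_2)|/a$.*

*(d) Suppose that all weights are below $1/2$, no subset of the weights sums to $1/2$, and $\theta_2-\theta_1,\dots,\theta_K-\theta_1$ are linearly independent over $\mathbb Q$. Then $\kappa(v)=0$.*

Aragam and Yang require distinct weights in order to label the curves. For $K=2$, part (c) shows that this same requirement makes $\kappa(v)$ positive.

**Example 3.** Take $\lambda=(0.2,0.35,0.45)$. If both gaps equal $a$, the roots in (c) have modulus $2/3$, and $\kappa(v)=a^{-1}\log(3/2)$. If the ratio of the gaps is irrational, then $\kappa(v)=0$. ∎

## 4 Minimax estimation in mixed regression

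Call $(\sigma,G,v)$ *coprime* if $\mathcal LG$ and $P_v$ have no common zero. This holds, for example, when $G=\delta_0$. Set

$$
\kappa_-=\sup_{\mathcal C}\kappa(v),\qquad
\kappa_+=\sup_{\mathcal C}\begin{cases}\kappa(v)&\text{if }(\sigma,G,v)\text{ is coprime},\\ \bar\kappa(v)&\text{otherwise.}\end{cases}
$$

By Proposition 3.2, $\kappa_-\le\kappa_+<\infty$. Equality holds if every triple in $\mathcal C$ is coprime or has equally spaced centers. In particular it holds whenever $K=2$.

**Theorem 4.1.** *Let $\mathcal R_n(t,\eta)=\inf_{\hat\lambda}\sup_{\mathcal U(t,\eta)}\mathbb E|\hat\lambda-\lambda|$.*

*(i) If $t<\kappa_-$, then every $\mathcal U(t,\eta)$ contains two models with different weights and the same law of $(X,Y)$.*

*(ii) If $t\ge\kappa_-$, then for all $\eta,\delta>0$ there is $c>0$ such that, for large $n$,*
$$\mathcal R_n(t,\eta)\ge c\,n^{-\min\{1/2,\ 1-\kappa_-/t+\delta\}}.$$

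*(iii) If $t>\kappa_+$, then for every $\delta>0$ there are $\eta,C>0$ such that*
$$\mathcal R_n(t,\eta)\le C\,n^{-\min\{1/2,\ 1-\kappa_+/t-\delta\}}.$$

Taking $t>2\kappa_+$ gives the rate $n^{-1/2}$ for the weights in the model of Aragam and Yang, with no coprimality assumption.

### 4.1 Indistinguishable models

Both lower bounds come from the following extension of Example 1. Write $V^h$ for the translate of $V$ by $h$.

**Lemma 4.2.** *Let $g=\varphi_\sigma*G$, with $\sigma>0$ and $G$ centered and compactly supported. Let $V$ be a finitely supported probability measure, and let $A$ be a signed measure of mass zero on its atoms. Suppose that, for some $s>0$, a function $w$ satisfies*

$$
w*V=\varphi_\sigma*A,\qquad|w(y)|\le Ce^{-s|y|}.
$$

*Fix $t,\eta>0$. In each case below there are centered densities $f,f'$ and a number $h=O(\varepsilon)$ that satisfy $\int e^{t|y|}(|f-g|+|f'-g|)\,dy\le\eta$ and the stated conclusion.*

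*(a) If $t<s$ and $\varepsilon>0$ is small, then $f*V^h=f'*(V+\varepsilon A)$.*

*(b) If $t>s$, $\alpha>0$ is a small constant, $n$ is large and $\varepsilon=\alpha n^{-(1-s/t)}$, then $\|f*V^h-f'*(V+\varepsilon A)\|_{L^1}\le1/n$.*

In (b) the exact correction is too heavy for the moment condition. We cut it off at $|y|=t^{-1}\log n$, beyond which a sample of size $n$ is unlikely to detect the change.

### 4.2 Construction of estimator

For a signed measure $\mu$ and $s\ge0$, define

$$
\|\mu\|_{(s)}=|\mu(\mathbb R)|+\int_0^\infty e^{sy}\big(|\mu((y,\infty))|+|\mu((-\infty,-y))|\big)\,dy .
$$

On differences of probability measures, $\|\cdot\|_{(0)}$ is $W_1$. Suppose $|\mu|$ has an exponential moment of order greater than $s$. If $\psi$ is locally Lipschitz with $|\psi(0)|\le M$ and $|\psi'(y)|\le Me^{s|y|}$, integration by parts gives

$$
\Big|\int\psi\,d\mu\Big|\le M\|\mu\|_{(s)}. \tag{4}
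$$

Put

$$
Q^\vartheta_x=\int_0^xF*V_u\,du,\qquad
\hat Q_x=\frac1n\sum_{i=1}^n\frac{\mathbf 1\{X_i\le x\}}{p_X(X_i)}\,\delta_{Y_i},\qquad
d_s(\vartheta,\vartheta')=\sup_x\|Q_x^\vartheta-Q_x^{\vartheta'}\|_{(s)} .
$$

We use a minimum distance estimator. Enumerate a countable $d_s$-dense subset of the class. Let $\hat\vartheta$ be its first element that minimizes $\sup_x\|Q^\vartheta_x-\hat Q_x\|_{(s)}$ to within $1/n$.

**Lemma 4.3.** *Suppose that $\mathbb Ee^{t|Y|}$ is bounded over the class and $0\le s<t$. Then, uniformly over the class and for $n\ge2$,*

$$
\mathbb E\,d_s(\hat\vartheta,\vartheta)\le Cn^{-\min\{1/2,\,1-s/t\}}(\log n)^{\mathbf 1\{s=t/2\}}.
$$

**Proposition 4.4.** *If $\kappa_+<s<t$, there are $\eta,C>0$ such that all $\vartheta,\vartheta'\in\mathcal U(t,\eta)$ satisfy*

$$
|\lambda-\lambda'|+|m(x_0)-m'(x_0)|^2\le C\,d_s(\vartheta,\vartheta').
$$

Here and below, a prime on a parameter denotes a second model. The unknown curves affect the weights only through a quadratic remainder, so they do not slow the rate for $\lambda$.

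## 5 Minimax estimation of mixture models

Theorem 4.1 is local, since $\eta$ must be small. The next result needs no reference family.

**Theorem 5.1.** *Let $\mathcal R_n$ be the minimax risk over $\mathcal M(\tau,a,B)$ for the loss $W_1(\hat V,V)+W_1(\hat F,F)$. There is an absolute constant $C_0$ such that the following hold.*

*(i) If $a<b$, the class is not identifiable. It contains two representations of one distribution, each with two components, whose weights differ.*

*(ii) If $a>b$, then $\mathcal R_n\ge c\,n^{-\min\{1/2,\,1-b/a\}}$ for large $n$. The same bound holds for estimating the weights alone when there are known to be two components.*

*(iii) If $a\ge b+C_0$, the class is identifiable, including the number of components, and for $n\ge2$,*
$$\mathcal R_n\le C\,n^{-\min\{1/2,\,1-b/a\}}(\log n)^{\mathbf 1\{a=2b\}}.$$

*The constants $c,C>0$ depend only on $\tau,a,B$.*

The lower bounds apply Lemma 4.2 to (3). The estimator minimizes the $\|\cdot\|_{(b/a)}$ distance from $F*V$ to the empirical distribution. Its analysis rests on the following inequality.

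**Proposition 5.2.** *If $a\ge b+C_0$, then all $(F,V),(F',V')\in\mathcal M(\tau,a,B)$ satisfy*

$$
W_1(V,V')+W_1(F,F')\le C\,\|F*V-F'*V'\|_{(b/a)} .
$$

The proof prescribes $\psi$ near the centers and extends it by (2). Each step of length $a$ multiplies the size of $\psi$ by at most $e^b$. In Example 1, each such step divides the correction by $e^b$. This is why the two exponents agree.

## 6 Extension to the regression functions

We now return to uniform consistency for all of (1). Write $\Delta_m(x)=\min_{j\ne k}|m_j(x)-m_k(x)|$.

**Corollary 6.1.** *Let $\mathcal W$ be a family of mixed regression models as in Section 3.1, with*

$$
\inf_{\mathcal W}\min_{j\ne k}|\lambda_j-\lambda_k|>0,\qquad
\lim_{u\downarrow0}\,\sup_{\mathcal W}\operatorname{Leb}\{x:\Delta_m(x)\le u\}=0. \tag{5}
$$

*Assume one of the following.*

*(a) Every model in $\mathcal W$ satisfies $\int e^{|y|}dF\le2$, $\min_k\lambda_k\ge\tau$ and $\Delta_m(x_0)\ge b+C_0$.*

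*(b) $\mathcal W\subset\mathcal U(t,\eta)$, where $t>\kappa_+$ and $\eta$ is sufficiently small in terms of $\mathcal C$, $L$ and $t$.*

*Then there are estimators such that*

$$
\sup_{\mathcal W}\mathbb E\Big[W_1(\hat F,F)+|\hat\lambda-\lambda|+\sup_x|\hat m(x)-m(x)|\Big]\to0 .
$$

The conditions in (5) come from (C2) and (C5) of Aragam and Yang. Their Fourier condition (C4) is not needed. By Theorem 5.1(i), applied with constant curves, $b+C_0$ in (a) cannot be replaced by any number below $b$.

## 7 Discussion

For a common error distribution, the tail of the error and the separation jointly determine whether the weights can be estimated, and how fast. Several questions remain. Theorem 5.1 gives no upper bound when $b\le a<b+C_0$. Its lower bounds use two components, so the rate for a prescribed $K\ge3$ may be better. Theorem 4.1 leaves a gap if $\kappa_-<\kappa_+$. We have not given rates for the curves or addressed computation.

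## Appendix A Proofs

### A.1 A guide to the proofs

Theorem 5.1 depends only on Lemmas 4.2 and 4.3 and Proposition 5.2. Proposition 3.2 and Theorem 4.1 also use the two lemmas of Appendix B, which can be read first.

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose two parameters are at distance $\varepsilon$ in the loss. If their $n$-sample laws have total variation distance at most $1/2$, or bounded Kullback–Leibler divergence, then the minimax risk is at least $c\varepsilon$.

### A.2 Proofs for Section 3

#### Proof of Proposition 3.1

Suppose two triples give the same distribution. The logarithm of its Laplace transform is $\sigma^2z^2/2+O(z)$ as $z\to+\infty$. Hence $\sigma=\sigma'$ and $G*V=G'*V'$.

Let $E,E',U$ be the supports of $G$, $G'$ and $G*V$, each translated to have minimum zero. Let $D,D'$ be the diameters of $E,E'$, and assume $D\le D'$. By (R3), $U$ is a disjoint union of $K$ translates of $E$, and also of $K$ translates of $E'$. Moreover,

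$$
E=U\cap[0,D]\subset U\cap[0,D']=E'.
$$

For small $\varepsilon$, the $\varepsilon$-neighborhoods of $E$ and $E'$ each have $1/K$ times the Lebesgue measure of the $\varepsilon$-neighborhood of $U$. A point of $E'\setminus E$ would make the second measure larger by at least $2\varepsilon$. Thus $E=E'$.

Restricting $G*V$ to its first block now shows that $G$ and $G'$ are translates. Both are centered, so they are equal. Laplace transforms then give $V=V'$. ∎

#### Proof of Proposition 3.2

(a) A zero of $P_v$ with real part $x>0$ satisfies $\lambda_K\le(1-\lambda_K)e^{-x\operatorname{gap}(v)}$. The case $x<0$ is symmetric, which proves the second inequality. The first is Lemma B.2 with $G=\delta_0$ and constant $\ell_k$.

(b) The largest term of $P_v$ dominates the sum of the others in some strip $S_s$ with $s>0$. Every quotient $\mathcal LA/P_v$ is holomorphic there.

(c) Write $P_v(z)=e^{\theta_1z}q(e^{az})$ with $q$ a polynomial. This gives the formula for $\bar\kappa$. Let $q_0$ be the irreducible real factor of $q$ that contains a maximizing root. Then $P_v(z)/q_0(e^{az})$ is the transform of a signed measure on the centers that is not a multiple of $V_v$. Its quotient by $P_v$ has no pole in $S_{\bar\kappa}$. Subtracting a multiple of $V_v$ makes the mass zero, so $\kappa\ge\bar\kappa$.

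(d) Let $A=\sum_kc_k\delta_{\theta_k}$ have a holomorphic quotient in $S_s$ for some $s>0$. By Lemma B.1, $|\mathcal LA(iT)|\le C|P_v(iT)|$ for all real $T$. By Kronecker's theorem, the curve $(e^{i(\theta_k-\theta_1)T})_{k\ge2}$ is dense in the torus. Therefore

$$
\Big|\sum_kc_k\omega_k\Big|\le C\Big|\sum_k\lambda_k\omega_k\Big|\quad\text{whenever all }|\omega_k|=1. \tag{6}
$$

Let $j$ be the first index with $\lambda_1+\dots+\lambda_j>1/2$. The groups $\{k<j\}$, $\{j\}$ and $\{k>j\}$ each have total weight below $1/2$. These totals are the side lengths of a nondegenerate triangle. We can thus choose $\omega$ with $\sum_k\lambda_k\omega_k=0$ whose entries take three pairwise non-parallel values. By (6), $\sum_kc_k\omega_k=0$ as well.

Apply (6) to $\omega_ke^{i\varepsilon u_k}$ and let $\varepsilon\to0$. This gives $|\sum c_k\omega_ku_k|\le C|\sum\lambda_k\omega_ku_k|$ for all $u\in\mathbb R^K$. Hence a real-linear map of the plane sends each $\lambda_k\omega_k$ to $c_k\omega_k$. It has three pairwise non-parallel eigenvectors, so it is scalar. Thus $A$ is a multiple of $V_v$. ∎

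### A.3 Proofs for Section 4

#### Proof of Lemma 4.2

Note that $\int w=0$. Given an even function $p\ge0$ with $\int p\le1$, set

$$
H=\frac{G+p}{1+\int p},\qquad f'=\varphi_\sigma*H,\qquad q=w*H .
$$

For both choices of $p$ below, $f'$ is a centered density, $\int q=0$, and

$$
(f'+\varepsilon q)*V=f'*(V+\varepsilon A). \tag{7}
$$

Write $|\mu|_t=\int e^{t|y|}d|\mu|$. Then $|f'-g|_t\le C|p|_t$.

*Case (a).* Choose $r\in(t,s)$ and $p(y)=\alpha e^{-r|y|}$, with $\alpha$ small. Then $|q(y)|\le Ce^{-r|y|}$ and $f'(y)\ge c\alpha e^{-r|y|}$. If $\varepsilon$ is at most a small multiple of $\alpha$, then $f_0=f'+\varepsilon q$ is a density. It satisfies $f_0*V=f'*(V+\varepsilon A)$ and $|f_0-g|_t+|f'-g|_t\le C\alpha$.

*Case (b).* Put $T=t^{-1}\log n$, so that $\varepsilon=\alpha e^{-(t-s)T}$. Take $p(y)=M\varepsilon e^{-s|y|}\mathbf 1\{|y|\le T\}$. Since $|x|+|y-x|\ge|y|$, for large $n$ we have

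$$
|q(y)|\le C_1(1+M\varepsilon T)e^{-s|y|}\ \text{ on }\mathbb R,\qquad f'(y)\ge c_1M\varepsilon e^{-s|y|}\ \text{ on }[-T,T].
$$

The constants $C_1,c_1$ do not depend on $M$ or $\alpha$. Fix $M=2C_1/c_1$. Once $M\varepsilon T\le1$, the function $f_1=f'+\varepsilon q\mathbf 1_{[-T,T]}$ is nonnegative.

The discarded part of $\varepsilon q$ has $L^1$ norm at most $C\varepsilon e^{-sT}=C\alpha/n$. Hence $\int f_1=1+O(\alpha/n)$. By (7), the density $f_0=f_1/\int f_1$ satisfies

$$
\|f_0*V-f'*(V+\varepsilon A)\|_{L^1}\le C\alpha/n .
$$

Also $|p|_t+|\varepsilon q\mathbf 1_{[-T,T]}|_t\le C\varepsilon e^{(t-s)T}=C\alpha$. So again $|f_0-g|_t+|f'-g|_t\le C\alpha$.

*Centering.* In both cases the mean $h$ of $f_0$ is $O(\varepsilon)$. Put $f=f_0(\cdot+h)$. Then $f*V^h=f_0*V$, and

$$
|f-g|_t\le e^{t|h|}|f_0-g|_t+|g(\cdot+h)-g|_t .
$$

Choosing $\alpha$ small completes the proof. ∎

#### Proof of Lemma 4.3

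By construction, $d_s(\hat\vartheta,\vartheta)\le2\sup_x\|\hat Q_x-Q^\vartheta_x\|_{(s)}+1/n$. For a set $E$ with $\mathbb P(Y\in E)=q$,

$$
\mathbb E\sup_x|\hat Q_x(E)-Q_x^\vartheta(E)|\le C\min\{q,\sqrt{q/n}\}.
$$

The first bound is the triangle inequality. For the second, symmetrize, condition on the data, order the observations by $X_i$, and apply Doob's $L^2$ inequality to the partial sums.

The half-lines in the definition of the norm have $q\le Ce^{-ty}$. The expected distance is therefore at most a constant times

$$
n^{-1/2}+\int_0^\infty e^{sy}\min\{e^{-ty},\,n^{-1/2}e^{-ty/2}\}\,dy .
$$

Splitting the integral at $t^{-1}\log n$ gives the claim. ∎

#### Proof of Proposition 4.4

Suppose the claim fails. Then for every $j$ there are $\vartheta,\vartheta'\in\mathcal U(t,1/j)$ for which the left side exceeds $jd$, where $d=d_s(\vartheta,\vartheta')$. We suppress the index $j$. The left side is bounded, so $d\to0$.

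*Step 1: a common limit.* Pass to a subsequence along which both reference triples converge. The map $x\mapsto F*V_x$ is $L$-Lipschitz in $W_1$. Averaging over an interval of length $h$ that contains $x_0$ gives

$$
W_1(F*V_{x_0},F'*V'_{x_0})\le2d/h+2Lh .
$$

By Proposition 3.1 the two limits coincide. Call the limit $(\sigma,G,v_*)$ and put $F_*=\varphi_\sigma*G$. Then $v(x_0),v'(x_0)\to v_*$, and $\mathcal LF\to\mathcal LF_*$ locally uniformly in $S_t$.

*Step 2: estimating equations.* Consider the function $\psi(y;v)=y-\sum_k\lambda_k\theta_k$, together with the real and imaginary parts of

$$
\psi(y;v)=\oint_\Gamma\frac{z^le^{zy}}{P_v(z)}\,dz .
$$

Here $l\ge0$ is an integer and $\Gamma\subset S_s$ is a circle that avoids the zeros of $P_{v_*}$. Each function is defined and smooth for $v$ near $v_*$. Each has integral zero under $F*V_v$. For the first, this is because $F$ is centered. For the others, the integral is $\oint_\Gamma z^l\mathcal LF(z)\,dz=0$.

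Set $\Phi_F(v,v')=\int\psi(\cdot\,;v')\,d(F*V_v)$. Given a direction $(\dot\lambda,\dot\theta)$ at $v_*=(\lambda,\theta)$ with $\sum_k\dot\lambda_k=0$, put

$$
N(z)=\sum_k(\dot\lambda_k+\lambda_k\dot\theta_kz)e^{\theta_kz}.
$$

The derivatives of $\Phi_{F_*}(\cdot,v_*)$ at $v_*$ in this direction are $\frac{dN}{dz}(0)$ and the real and imaginary parts of $\oint_\Gamma z^l\,\mathcal LF_*\,N/P_{v_*}\,dz$.

If all these derivatives vanish, then $\mathcal LG\,N/P_{v_*}$ has no pole in $S_s$. Since $s>\kappa_+$, Lemma B.2 gives $N=\ell P_{v_*}$ with $\ell$ affine. But $N$ and its derivative vanish at zero. So $\ell=0$, and the direction is zero.

We can therefore select $2K-1$ of the functions, forming a vector that we still call $\psi$, such that

$$
D_F(v')=\partial_v\Phi_F(v,v')\big|_{v=v'}
$$

is invertible at $(F_*,v_*)$. For large $j$, on a fixed ball around $v_*$, the inverse $D_F^{-1}$ and the derivatives of $\Phi_F$ up to order two are uniformly bounded.

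*Step 3: integration over the covariate.* Let $I_0\subset[0,1]$ be a short interval containing $x_0$, so that $v(x)$ and $v'(x)$ lie in this ball for $x\in I_0$ and large $j$. Write

$$
e(x)=v(x)-v'(x),\qquad\Delta=\sup_{I_0}|e|,\qquad\psi_x=D_F(v'(x))^{-1}\psi(\cdot\,;v'(x)).
$$

Since $\Phi_F(v',v')=\Phi_{F'}(v',v')=0$, Taylor's formula gives

$$
\int\psi_x\,d(F*V_x-F'*V'_x)=e(x)+O(|e(x)|^2).
$$

The contours lie in $S_s$, and $v'(x)$ is Lipschitz. Thus the coordinates of $\psi_x$, and of $\partial_x\psi_x$ for almost every $x$, satisfy the hypotheses of (4) with bounded $M$. Integrate by parts in $x$ against $Q^\vartheta_x-Q^{\vartheta'}_x$. For every interval $I\subset I_0$ we obtain

$$
\Big|\int_Ie(x)\,dx\Big|\le C_2d+C_2|I|\Delta^2, \tag{8}
$$

where $C_2$ does not depend on $I_0$.

Fix $I_0$ with $|I_0|\le1/(16LC_2)$. The function $e$ is $2L$-Lipschitz and $e(x_0)\to0$, so eventually $\Delta\le4L|I_0|$. Hence there is an interval $I\subset I_0$ of length $\Delta/(4L)$ on which one coordinate of $e$ has constant sign and modulus at least $\Delta/2$. By (8),

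$$
\frac{\Delta^2}{8L}\le C_2d+\frac{C_2\Delta^3}{4L}\le C_2d+\frac{\Delta^2}{16L}.
$$

Thus $\Delta^2\le Cd$. The weight coordinates of $e$ are constant in $x$, so (8) with $I=I_0$ gives $|\lambda-\lambda'|\le Cd$. For large $j$ this contradicts the choice of the pairs. ∎

#### Proof of Theorem 4.1

Suppose $0<s<\kappa_-$. Choose $(\sigma,G,v)\in\mathcal C$ with $\kappa(v)>s$, and a nonzero $A$ of mass zero whose quotient is holomorphic in a strip wider than $S_s$. By Lemma B.1, the quotient is bounded on $|\operatorname{Re}z|\le s$. Define the real function

$$
w(y)=\frac1{2\pi i}\int_{i\mathbb R}e^{-zy+\sigma^2z^2/2}\,\frac{\mathcal LA(z)}{P_v(z)}\,dz .
$$

Moving the contour to $\operatorname{Re}z=\pm s$ shows that $|w(y)|\le Ce^{-s|y|}$. Fourier inversion gives $w*V_v=\varphi_\sigma*A$. Lemma 4.2 therefore applies. Regarded as regression models with constant curves, its two mixtures belong to $\mathcal U(t,\eta)$.

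For (i), take $s\in(t,\kappa_-)$ and use Lemma 4.2(a).

For (ii), first fix any reference triple and any nonzero $A$ of mass zero on its centers. Compare $V_v$ with $V_v+n^{-1/2}A$, keeping the error fixed. Their Kullback–Leibler divergence is $O(1/n)$, and convolution does not increase it. This gives the lower bound $cn^{-1/2}$. If $\kappa_->0$, also take a positive $s\in(\kappa_--\delta t,\kappa_-)$. Lemma 4.2(b) gives the lower bound $cn^{-(1-s/t)}$.

For (iii), take $s\ne t/2$ with $\kappa_+<s<\min\{t,\kappa_++\delta t\}$. Combine Lemma 4.3 with Proposition 4.4. ∎

### A.4 Proofs for Section 5

#### Proof of Proposition 5.2

Put $s=b/a<1$, $\gamma=e^{b-a}\le e^{-C_0}$ and $d=\|F*V-F'*V'\|_{(s)}$. The loss is bounded, so we may assume $d\le\tau/10$. We take $C_0$ large, which also makes $a$ large. Since $e^{-a}\le2\gamma\tau$, an error $Z$ satisfying (M1) has

$$
\mathbb P(|Z|>3)<0.1,\qquad\mathbb P(|Z|\ge a-11)\le\tau/10. \tag{9}
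$$

*Step 1: matching the atoms.* Call an atom of $V$ or $V'$ matched if the other measure has an atom within distance $7$. Suppose some atom is unmatched. Choose one of largest weight among both measures. By symmetry we may take it to be an atom $\theta_k$ of $V$.

Integrate the 1-Lipschitz trapezoid that equals $1$ on $[\theta_k-3,\theta_k+3]$ and vanishes outside $(\theta_k-4,\theta_k+4)$. Under $F*V$ the integral is at least $0.9\lambda_k$. Under $F'*V'$ it is at most

$$
\sum_j\lambda'_j\,\mathbb P(|Z'+\theta'_j-\theta_k|<4),\qquad Z'\sim F'.
$$

These events are disjoint and each implies $|Z'|>3$. Unmatched atoms have $\lambda'_j\le\lambda_k$, so together they contribute at most $0.1\lambda_k$. A matched atom is at least $a-7$ from $\theta_k$, so by (9) the matched atoms contribute at most $\tau/10$. The two integrals differ by at most $d$. Hence $0.8\lambda_k\le0.2\tau$, which is impossible.

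All atoms are therefore matched. Since $a>14$, the two measures have the same number $K$ of atoms, and $|\theta_k-\theta'_k|\le7$. The same trapezoid gives $0.9\lambda_k\le\lambda'_k+0.2\tau$, and symmetrically. Thus $r_k=\lambda'_k/\lambda_k$ lies in $[1/2,2]$.

Put $h=\theta'_1-\theta_1$ and $h_k=\theta'_k-\theta_k-h$, so that $|h_k|\le14$. Define

$$
\alpha_k=r_k-1,\qquad\beta_k=r_kh_k,\qquad\Delta=\max_k\max\{|\alpha_k|,|\beta_k|\}.
$$

Steps 2 and 3 show that $\Delta\le Cd$. This is trivial if $K=1$, so assume $K\ge2$.

*Step 2: solutions of (2).* Fix a smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $R$ be a large absolute constant, chosen below, and require $C_0>2R+28$. Let $u(y)$ be either $\chi(y/R)$ or $y\chi(y/R)$. In both cases $|u|$ and $|u'|$ are at most $M$, an absolute multiple of $R$.

Fix $k\ne l$. On $[\theta_1-(a-R),\theta_K+(a-R)]$ set

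$$
\psi(x)=\frac{u(x-\theta_k)}{\lambda_k}-\frac{u(x-\theta_l)}{\lambda_l}.
$$

For $|y|\le a-R$, the term $\lambda_i\psi(y+\theta_i)$ equals $u(y)$ if $i=k$, equals $-u(y)$ if $i=l$, and is zero otherwise. So (2) holds in this range. Extend $\psi$ to the right by

$$
\lambda_K\psi(y+\theta_K)=-\sum_{i<K}\lambda_i\psi(y+\theta_i). \tag{10}
$$

This is a valid recursion, because each argument on the right is smaller by at least $a$. Extend to the left symmetrically. The result is smooth and satisfies (2) for all $y$.

Write $\psi^\sharp=\max\{|\psi|,|\psi'|\}$ and $\Psi(y)=\sup\{\psi^\sharp(x):\theta_1\le x\le\theta_K+y\}$. We have $\Psi(a-R)\le M/\tau$. For $y\ge0$, (10) gives

$$
\lambda_K\psi^\sharp(y+\theta_K)\le(1-\tau)\Psi(y-a).
$$

Since $(1-\tau)/\lambda_K\le e^b$, induction yields

$$
(1-\tau)\Psi(ja-R)\le Me^{jb},\qquad j\ge1. \tag{11}
$$

Together with its mirror image, this shows that $\psi^\sharp(x)\le Ce^{s|x|}$.

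We also need a bound with absolute constants. Let

$$
\Lambda(y)=\sum_i\lambda_i\sup_{|x|\le14}\psi^\sharp(y+x+\theta_i).
$$

For $y>a-R-14$, choose $j\ge1$ with $ja-R<y+14\le(j+1)a-R$. The terms with $i<K$ sum to at most $(1-\tau)\Psi(y+14-a)$, and the term $i=K$ obeys the same bound. By (11), $\Lambda(y)\le2Me^{jb}\le2M\gamma e^{ja}$. By symmetry,

$$
\Lambda(y)\le2M\gamma\,e^{|y|+R+14}\qquad\text{for }|y|>a-R-14. \tag{12}
$$

*Step 3: comparing the parameters.* Let $Z=Z'+h$ with $Z'\sim F'$. Then $|\mathbb EZ|\le7$ and $\mathbb Ee^{|Z|}\le2e^7$. Define

$$
g(y)=\sum_i\lambda_i\big[r_i\psi(y+\theta_i+h_i)-\psi(y+\theta_i)\big].
$$

By (2), $\mathbb Eg(Z)=\int\psi\,d(F'*V'-F*V)$. So (4) gives $|\mathbb Eg(Z)|\le Cd$.

For $|y|\le a-R-14$ we have $g=g_k-g_l$, where $g_i(y)=r_iu(y+h_i)-u(y)$. Here $|g_i(y)|\le|\beta_i|\sup|u'|+|\alpha_i||u(y)|$, which is at most an absolute multiple of $\Delta(1+|y|)$. For larger $|y|$, the same decomposition gives $|g(y)|\le2\Delta\Lambda(y)$.

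For $|y|\le R/2-14$, the function $g$ coincides with

$$
\ell(y)=\alpha_k-\alpha_l\qquad\text{or}\qquad\ell(y)=(\alpha_k-\alpha_l)y+\beta_k-\beta_l,
$$

according to the choice of $u$. Using (12), we find with an absolute constant $C_3$ that

$$
|\mathbb Eg(Z)-\mathbb E\ell(Z)|\le C_3\Delta\Big(\mathbb E\big[(1+|Z|)\mathbf 1\{|Z|>R/2-14\}\big]+\gamma Re^R\Big).
$$

Choose first $R$ and then $C_0$, both absolute, so that the right side is at most $\Delta/40$. The two choices of $u$ give

$$
|\alpha_k-\alpha_l|\le\Delta/40+Cd,\qquad|\beta_k-\beta_l|\le8(\Delta/40+Cd).
$$

These hold for all $k\ne l$. Since $\sum_i\lambda_i\alpha_i=0$ and $\beta_1=0$, it follows that $\Delta\le\Delta/5+8Cd$. Hence $\Delta\le10Cd$.

Both errors are centered, so the means of $V$ and $V'$ differ by at most $d$. This gives $|h|\le Cd$. We conclude that $|\lambda-\lambda'|+|\theta-\theta'|\le Cd$, and therefore $W_1(V,V')\le Cd$.

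*Step 4: the error distribution.* Let $u$ be 1-Lipschitz and zero on $(-\infty,0]$. Set $\psi=0$ on $(-\infty,\theta_K]$, and extend it recursively so that $\sum_i\lambda_i\psi(y+\theta_i)=u(y)$ for all $y$. Its Lipschitz constant $J(y)$ on $(-\infty,\theta_K+y]$ satisfies $J(y)\le1/\tau+e^bJ(y-a)$. Hence $|\psi'(x)|\le Ce^{s|x|}$. Now

$$
\int u\,d(F-F')=\int\psi\,d(F*V-F'*V')+\int\psi\,d\big(F'*(V'-V)\big).
$$

The first term is $O(d)$ by (4). The second is $O(W_1(V,V'))$, because $\theta\mapsto\mathbb E\psi(Z'+\theta)$ is uniformly Lipschitz on $[-B,B]$.

The mirror argument treats functions that vanish on $[0,\infty)$. Up to a constant, every 1-Lipschitz function is a sum of one function of each kind. Kantorovich duality gives $W_1(F,F')\le Cd$. ∎

#### Proof of Theorem 5.1

Take $V,A,W$ from Example 1, and choose $\sigma$ with $\int e^{|y|}\varphi_\sigma\le3/2$. The function $w=\varphi_\sigma*W$ satisfies the hypotheses of Lemma 4.2 with $s=b/a$. Apply that lemma with $G=\delta_0$, $t=1$ and $\eta=1/2$.

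For small $\varepsilon>0$, both $(f,V^h)$ and $(f',V+\varepsilon A)$ belong to $\mathcal M(\tau,a,B)$. Their weights differ by $\varepsilon$, and $W_1(V^h,V+\varepsilon A)\ge(a-|h|)\varepsilon$.

If $a<b$, Lemma 4.2(a) proves (i). If $a>b$, Lemma 4.2(b) gives the lower bound $cn^{-(1-b/a)}$. Comparing $V$ with $V+n^{-1/2}A$ under the error $\varphi_\sigma$ gives $cn^{-1/2}$. This proves (ii).

For (iii), combine Proposition 5.2 with the proof of Lemma 4.3, applied to the empirical distribution with $t=1$ and $s=b/a$. ∎

### A.5 Proof of Corollary 6.1

Give the models the metric defined by the loss in the corollary. The closure of $\mathcal W$ is compact, by the moment bound and the Arzelà–Ascoli theorem. Condition (a) or (b) passes to the closure. For (b), use the compactness of $\mathcal C$ and the lower semicontinuity of weighted total variation. By (5), every model in the closure has distinct weights, and its curves meet only on a null set.

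Suppose two models in the closure satisfy $d_0(\vartheta,\vartheta')=0$. By continuity, their conditional laws agree at every $x$. Proposition 5.2 or Proposition 4.4 gives $v(x_0)=v'(x_0)$. Dividing Laplace transforms near zero gives $F=F'$, and then $V_x=V'_x$ for all $x$.

Outside a null set, both $V_x$ and $V'_x$ have $K$ distinct atoms, which the distinct weights label. Hence $m=m'$ almost everywhere, and therefore everywhere.

Thus $d_0$ is a continuous metric on the compact closure. It follows that the loss tends to zero uniformly as $d_0\to0$. The loss is bounded, so Lemma 4.3 with $s=0$ completes the proof. ∎

## Appendix B Technical lemmas

Throughout this appendix, $P=P_v$ and all weights are positive.

**Lemma B.1.** *Suppose that $N$ and $N/P$ are holomorphic in $S_r$, and that $|N(z)|\le C(1+|z|)^p$ there for some $p\ge0$. Then for each $s<r$ we have $|N(z)/P(z)|\le C'(1+|z|)^p$ on $|\operatorname{Re}z|\le s$.*

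*Proof.* Suppose that $|N/P|/(1+|z|)^p\to\infty$ along points $z_j=x_j+iT_j$ with $|x_j|\le s$. Pass to a subsequence with $x_j\to x$ and $e^{i\theta_kT_j}\to\omega_k$ for all $k$. Then $P(z+iT_j)$ converges locally uniformly to $\sum_k\lambda_k\omega_ke^{\theta_kz}$, which is not identically zero.

Choose a circle in $S_r$, centered at $x$, on which this limit does not vanish. On the translate of this circle by $iT_j$, we have $|N/P|\le C(1+|T_j|)^p$ for large $j$. The maximum principle gives the same bound at $z_j$, a contradiction. ∎

**Lemma B.2.** *Let $G$ be a probability measure with $\operatorname{diam}\operatorname{supp}G<\operatorname{gap}(v)$. Let $N(z)=\sum_k\lambda_k\ell_k(z)e^{\theta_kz}$, where each $\ell_k$ is affine with real coefficients. Suppose that $\mathcal LG\,N/P$ is holomorphic in $S_s$. Assume either that $s>\bar\kappa(v)$, or that $s>\kappa(v)$ and $\mathcal LG$ and $P$ have no common zero. Then $\ell_1=\dots=\ell_K$.*

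*Proof.* Suppose first that $s>\bar\kappa(v)$. Translate $G$ so that it is supported in $[0,D]$ with $D<\operatorname{gap}(v)$. All zeros of $P$ lie in $S_s$, so

$$
H=\mathcal LG\cdot\frac{N-\ell_KP}{P}
$$

is entire. For large positive $\operatorname{Re}z$, the last term of $P$ dominates, and that term is absent from the numerator. Therefore

$$
|H(z)|\le C(1+|z|)\,e^{(D-\operatorname{gap}(v))\operatorname{Re}z}.
$$

For large negative $\operatorname{Re}z$, the first term of $P$ dominates and $|\mathcal LG|\le1$, so $|H(z)|\le C(1+|z|)$. Lemma B.1 gives this bound in the remaining strip. By Liouville's theorem, $H$ is affine. It tends to zero along the positive real axis, so $H=0$. Hence $N=\ell_KP$, and all the $\ell_k$ are equal.

In the second case, $N/P$ itself is holomorphic in $S_s$. Write $N(z)=\mathcal LA_0(z)+z\,\mathcal LA_1(z)$, where $A_0,A_1$ are signed measures on the centers. By Dirichlet's simultaneous approximation theorem, there are $T_j\to\infty$ with $e^{i\theta_kT_j}\to1$ for all $k$. Then

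$$
\frac1{iT_j}\,\frac{N(z+iT_j)}{P(z+iT_j)}\longrightarrow\frac{\mathcal LA_1(z)}{P(z)}
$$

uniformly on each circle in $S_s$ that avoids the zeros of $P$. The functions on the left are holomorphic in $S_s$. So the limit integrates to zero against every polynomial on every such circle, and it has no pole in $S_s$.

It follows that $\mathcal LA_0/P$ is holomorphic in $S_s$ as well. Since $s>\kappa(v)$, both $A_0$ and $A_1$ are multiples of $V_v$. Again all the $\ell_k$ are equal. ∎
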